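# A short proof of weak convergence of the multi-inertial proximal method for split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Kesornprom, Inkrong, Paimsang, Pholasa and Cholamjiak for split variational inclusions in Hilbert spaces. The problem is assumed solvable, the inertial coefficients summable, the relaxation parameters bounded away from 0 and 2, and the resolvent parameters bounded away from 0. The last condition is used but not stated in the original paper, and we show that the theorem fails without it. The distance from the iterates to a solution stays below an explicit product, and the gap between the two never shrinks. A single induction therefore gives both the a priori bound and the convergence of the distances. No lemma on recursive inequalities, comparison of resolvents or fixed point theory is needed, and one of the original hypotheses can be dropped.

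**Keywords:** Split variational inclusion, multi-inertial extrapolation, self-adaptive stepsize, weak convergence.

**2020 MSC:** 47H05, 47J25, 65K10.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, a bounded linear operator $\mathcal F:\mathcal H_1\to\mathcal H_2$, and maximal monotone operators $\mathcal G_1$ on $\mathcal H_1$ and $\mathcal G_2$ on $\mathcal H_2$. The split variational inclusion problem (SVIP) asks for an element of
$$\Psi=\{u\in\mathcal H_1:\ 0\in\mathcal G_1(u),\ \ 0\in\mathcal G_2(\mathcal Fu)\}.$$
When $\mathcal G_1$ and $\mathcal G_2$ are normal cones, this is the split feasibility problem. Methods for the SVIP are built from the resolvents $\mathcal J^{\mathcal G}_\alpha=(I+\alpha\mathcal G)^{-1}$, $\alpha>0$.

In 2012, Byrne et al. [3] showed that the iteration
$$u_{k+1}=\mathcal J^{\mathcal G_1}_\alpha\big(u_k-\lambda\mathcal F^*(I-\mathcal J^{\mathcal G_2}_\alpha)\mathcal Fu_k\big),\qquad 0<\lambda<2/\|\mathcal F\|^2,$$
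converges weakly to a solution whenever one exists. In the same year, López et al. [11] gave an adaptive stepsize for the split feasibility problem that does not involve $\|\mathcal F\|$. Earlier, Alvarez and Attouch [1] had added inertia to the proximal point method by applying the resolvent at $u_k+\theta_k(u_k-u_{k-1})$. Extrapolation from several past iterates was studied by Combettes and Glaudin [6] and by Dong et al. [7].

Recently, Kesornprom et al. [10] combined multi-step inertia with two adaptive steps (Algorithm 3.1 below). Their main result, [10, Theorem 3.2], gives an explicit bound on the iterates and weak convergence to a point of $\Psi$. Its printed statement needs two corrections.

- The hypothesis $0<\liminf\mu_k\le\limsup\mu_k<0$ on the relaxation parameters is a misprint. The last bound should be $2$.
- The proof compares the resolvent parameters $\alpha_k$ with a fixed $\alpha$ satisfying $0<\alpha\le\alpha_k$; see [10, Lemma 2.3(iii) and (3.16)]. It thus assumes $\inf_k\alpha_k>0$. Without this assumption the convergence statement is false (Example 3.3).

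The proof in [10], which is the only one we know, quotes five lemmas and runs through eighteen numbered formulas. Related general theorems cover only part of the work. Those of Cegielski, Reich and Zalas [4] concern methods without inertia. In [6, Theorem 3.1], a summability condition on the orbit and the location of the weak cluster points are hypotheses that remain to be verified.

In this paper, we prove both parts of the corrected theorem directly from the definition of maximal monotonicity, and without the hypothesis $d_k\to0$ that [10] imposes on the stepsizes. Two observations shorten the argument.

1. The increments of the product in the a priori bound dominate the inertial terms. Hence the induction that proves the bound also produces a monotone sequence, and the convergence of the distances follows.
2. The algorithm computes an element of $\mathcal G_1(w_k)$ and a residual for $\mathcal G_2$ at $\mathcal Fw_k$, for one and the same point $w_k$. We pass to the limit there, so no residual has to be transferred to another point or to another resolvent parameter.

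The remaining ingredients are classical. We credit them where they occur and include their proofs.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. We use three basic facts about Hilbert spaces: bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and bounded linear operators preserve weak convergence.

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces. An operator $\mathcal G:\mathcal K\to2^{\mathcal K}$ is **monotone** if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in\mathcal G(x)$ and $v'\in\mathcal G(x')$. It is **maximal monotone** if, in addition, no pair can be added to its graph without destroying monotonicity. In that case $\mathcal J^{\mathcal G}_\alpha$ is single-valued and everywhere defined for each $\alpha>0$ [12], so the algorithm below is well defined. Beyond this, we use only the definition of the resolvent:
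$$\frac{x-\mathcal J^{\mathcal G}_\alpha x}{\alpha}\in\mathcal G(\mathcal J^{\mathcal G}_\alpha x).\tag{2.1}$$

The first lemma is a form of the usual estimate for adaptive stepsizes; compare [4, 11].

**Lemma 2.1.** *Let $A:\mathcal H\to\mathcal K$ be bounded and linear, let $\mathcal G$ be maximal monotone on $\mathcal K$, and let $0\in\mathcal G(Ap)$. Given $x\in\mathcal H$ and $\alpha>0$, put $r=(I-\mathcal J^{\mathcal G}_\alpha)Ax$. If $t,\mu\ge0$ satisfy $t\|A^*r\|^2\le\mu\|r\|^2$, then*
$$\|x-tA^*r-p\|^2\le\|x-p\|^2-(2-\mu)\,t\,\|r\|^2 .$$

*Proof.* By (2.1), $r/\alpha\in\mathcal G(Ax-r)$. Monotonicity gives $\langle r,Ax-r-Ap\rangle\ge0$, that is, $\langle A^*r,x-p\rangle\ge\|r\|^2$. Hence
$$\|x-tA^*r-p\|^2-\|x-p\|^2=-2t\langle A^*r,x-p\rangle+t^2\|A^*r\|^2\le-2t\|r\|^2+\mu t\|r\|^2.\qquad\square$$

The second is the closedness property familiar from the analysis of the proximal point method [14].

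**Lemma 2.2.** *Let $\mathcal G$ be maximal monotone. If $v_i\in\mathcal G(x_i)$, $x_i\rightharpoonup x$ and $v_i\to0$, then $0\in\mathcal G(x)$.*

*Proof.* Whenever $v'\in\mathcal G(x')$, we have $\langle 0-v',x-x'\rangle=\lim_i\langle v_i-v',x_i-x'\rangle\ge0$. By maximality, $(x,0)$ lies in the graph of $\mathcal G$. $\square$

## 3. Main results

The standing conditions are those of [10].

- **(C1)** $\Psi\ne\emptyset$.
- **(C2)** $\mathcal F:\mathcal H_1\to\mathcal H_2$ is bounded and linear, with adjoint $\mathcal F^*$.
- **(C3)** $\mathcal G_1$ and $\mathcal G_2$ are maximal monotone on $\mathcal H_1$ and $\mathcal H_2$, respectively.

**Algorithm 3.1** (Kesornprom et al. [10]). Choose an integer $b\ge1$ and points $u_{1-b},\dots,u_0,u_1\in\mathcal H_1$. For $k\ge1$, take $\mu_k\in(0,2)$, $d_k\in(0,1)$, $\alpha_k>0$ and $\theta_{1,k},\dots,\theta_{b,k}\ge0$, and compute
$$\begin{cases}
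z_k=u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s}),\\[2pt]
w_k=\mathcal J^{\mathcal G_1}_{\alpha_k}\big(z_k-\lambda_k\mathcal F^*(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fz_k\big),\\[2pt]
u_{k+1}=w_k-\beta_k\mathcal F^*(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fw_k,
\end{cases}$$
with
$$\lambda_k=\frac{\mu_k\|(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fz_k\|^2}{\|\mathcal F^*(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fz_k\|^2+d_k},\qquad
\beta_k=\frac{\mu_k\|(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fw_k\|^2}{\|\mathcal F^*(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fw_k\|^2+d_k}.$$

**Theorem 3.2.** *Assume (C1)–(C3), let $\{u_k\}$ be generated by Algorithm 3.1, and write $\theta_k=\theta_{1,k}+\dots+\theta_{b,k}$.*

(i) *For every $u^*\in\Psi$ and $k\ge1$,*
$$\|u_{k+1}-u^*\|\le M\prod_{j=1}^k(1+2\theta_j),\qquad\text{where } M=\max_{1-b\le j\le1}\|u_j-u^*\|.$$

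(ii) *Suppose that $\sum_k\theta_{s,k}<\infty$ for each $s$, that $0<\liminf_k\mu_k\le\limsup_k\mu_k<2$, and that $\inf_k\alpha_k>0$. Then $\{u_k\}$ has a weak limit, and this limit lies in $\Psi$.*

*Proof.* Fix $u^*\in\Psi$ and put
$$y_k=z_k-\lambda_k\mathcal F^*(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fz_k,\qquad r_k=(I-\mathcal J^{\mathcal G_2}_{\alpha_k})\mathcal Fw_k .$$
Lemma 2.1 applies to each of the three moves $z_k\mapsto y_k\mapsto w_k\mapsto u_{k+1}$, with $p=u^*$ and with $(A,\mathcal G,t,\mu)$ equal to $(\mathcal F,\mathcal G_2,\lambda_k,\mu_k)$, $(I,\mathcal G_1,1,1)$ and $(\mathcal F,\mathcal G_2,\beta_k,\mu_k)$ in turn. Adding the three inequalities and discarding the decrease in the first, we get
$$\|u_{k+1}-u^*\|^2+\|y_k-w_k\|^2+(2-\mu_k)\beta_k\|r_k\|^2\le\|z_k-u^*\|^2.\tag{3.1}$$

(i) Let $a_k=\|u_k-u^*\|$, $M_1=M$ and $M_{k+1}=(1+2\theta_k)M_k$. Suppose that $a_j\le M_k$ for all $j\le k$, as is the case for $k=1$. Then each difference $u_{k-s+1}-u_{k-s}$ has norm at most $2M_k$, so (3.1) gives
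$$a_{k+1}\le\|z_k-u^*\|\le a_k+2\theta_kM_k=a_k+M_{k+1}-M_k.\tag{3.2}$$
The right side is at most $M_{k+1}$, and $M_k\le M_{k+1}$, so the induction continues. This proves (i), and it proves (3.2) for every $k\ge1$.

(ii) By (3.2), the gap $M_k-a_k$ is nondecreasing. So is $M_k$, and both are at most $M\exp(2\sum_j\theta_j)<\infty$. Hence both converge, and so does their difference $a_k$. By (3.2) again, $\|z_k-u^*\|$ has the same limit as $a_k$.

Since $\limsup\mu_k<2$, (3.1) now gives $y_k-w_k\to0$ and $\beta_k\|r_k\|^2\to0$. From the definition of $\beta_k$,
$$\|u_{k+1}-w_k\|^2=\beta_k^2\|\mathcal F^*r_k\|^2\le2\beta_k\|r_k\|^2,\qquad
\frac{\mu_k\|r_k\|^4}{\|\mathcal F\|^2\|r_k\|^2+1}\le\beta_k\|r_k\|^2 .$$
The first estimate gives $u_{k+1}-w_k\to0$. The second gives $r_k\to0$, because $\liminf\mu_k>0$ and $t^4/(\|\mathcal F\|^2t^2+1)$ is positive and increasing for $t>0$.

Let $q$ be a weak cluster point of $\{u_k\}$, say $u_{k_i+1}\rightharpoonup q$. Then $w_{k_i}\rightharpoonup q$ and $\mathcal Fw_{k_i}-r_{k_i}\rightharpoonup\mathcal Fq$. By (2.1),
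$$\frac{y_k-w_k}{\alpha_k}\in\mathcal G_1(w_k),\qquad\frac{r_k}{\alpha_k}\in\mathcal G_2(\mathcal Fw_k-r_k).\tag{3.3}$$
Both quotients tend to $0$, since $\inf\alpha_k>0$. Lemma 2.2 gives $q\in\Psi$.

We finish with Opial's argument [13]. If $q$ and $q'$ are weak cluster points, then either can serve as $u^*$ above, so
$$2\langle u_k,q-q'\rangle=\|u_k-q'\|^2-\|u_k-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{u_k\}$ thus has exactly one weak cluster point $q$, and $u_k\rightharpoonup q\in\Psi$. $\square$

The next example shows that the condition on $\alpha_k$ cannot be omitted, either here or in [10].

**Example 3.3.** Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $\mathcal F=\mathcal G_1=I$ and $\mathcal G_2=0$, so that $\Psi=\{0\}$. Take
$$\theta_{s,k}=0,\qquad\mu_k=1,\qquad d_k=\frac1{k+1},\qquad\alpha_k=\frac1{k(k+2)},\qquad u_1=2.$$
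All the other hypotheses hold, including $d_k\to0$. Since $\mathcal J^{\mathcal G_2}_{\alpha_k}=I$, the algorithm reduces to
$$u_{k+1}=\frac{u_k}{1+\alpha_k}=\frac{k(k+2)}{(k+1)^2}\,u_k .$$
Hence $u_k=(k+1)/k\to1\notin\Psi$.

**Remark 3.4.** The table shows what becomes of each part of the original proof. Numbers in the left column refer to [10].

| In [10] | Here |
|---|---|
| Separate estimates for the three moves, (3.1)–(3.5) | Lemma 2.1 |
| Two quoted results on recursive inequalities, Lemmas 2.6 and 2.7 | The single line (3.2) |
| Expansion of the squared inertial step, (3.7)–(3.8) | Not needed |
| Transfer of residuals among $z_k$, $w_k$, $u_k$ and from $\alpha_k$ to $\alpha$, by Lemma 2.3 and (3.13)–(3.18) | Not needed, since both inclusions in (3.3) are based at $w_k$ |
| Demiclosedness principle for nonexpansive maps, Lemma 2.1 | Lemma 2.2, immediate from maximality |
| Opial's lemma, Lemma 2.8 | Proved in the last paragraph of the proof |

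The product bound in (i) goes back to Hanjing and Suantai [8] for $b=1$ and to Inkrong and Cholamjiak [9] for general $b$. Subtracting accumulated errors to obtain a monotone sequence is a standard device for quasi-Fejér sequences; see [1, 5]. The point of (3.2) is that the product bound itself can serve as the accumulated error.

**Remark 3.5.** The proof never uses $d_k\to0$. It therefore admits the choice $d_k=0.01k/(k+1)$, which is made in the experiments of [10] but excluded by the theorem there. The signs of the inertial coefficients play no role either. The same proof applies to real $\theta_{s,k}$ if we set $\theta_k=\sum_s|\theta_{s,k}|$ and require $\sum_k\theta_k<\infty$ in (ii).

## 4. Applications

### 4.1. Split feasibility problem

Let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be nonempty closed convex sets, with metric projections $\mathcal P_{\mathcal C}$ and $\mathcal P_{\mathcal Q}$. The split feasibility problem has the solution set $\Gamma=\{u\in\mathcal C:\mathcal Fu\in\mathcal Q\}$. We recover [10, Theorem 4.2], with the same misprint corrected and with no condition on $\alpha_k$ or on the limit of $d_k$.

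**Theorem 4.1.** *Assume (C2) and $\Gamma\neq\emptyset$. Let $\{u_k\}$ be generated by Algorithm 3.1 with $\mathcal P_{\mathcal C}$ and $\mathcal P_{\mathcal Q}$ in place of $\mathcal J^{\mathcal G_1}_{\alpha_k}$ and $\mathcal J^{\mathcal G_2}_{\alpha_k}$. If $\sum_k\theta_{s,k}<\infty$ for each $s$ and $0<\liminf_k\mu_k\le\limsup_k\mu_k<2$, then $\{u_k\}$ has a weak limit in $\Gamma$.*

*Proof.* The normal cone operator of a nonempty closed convex set is maximal monotone, its zeros are the points of the set, and each of its resolvents is the projection onto the set [2]. Apply Theorem 3.2 to the normal cones of $\mathcal C$ and $\mathcal Q$, with $\alpha_k=1$. $\square$

## 5. Conclusion

Under the hypotheses of Theorem 3.2, weak convergence of the multi-inertial proximal method follows from the descent inequality (3.1), the induction (3.2) and a passage to the limit in (3.3). The hypothesis $d_k\to0$ of [10] is unnecessary, whereas the lower bound on the resolvent parameters used implicitly there cannot simply be removed.
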